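# Optimal Tightness of Min Max Generalization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how tight a performance guarantee can be in the min max approach to batch reinforcement learning of Fonteneau, Murphy, Wehenkel and Ernst. For deterministic Lipschitz environments, their lower bound on the return is accurate to $C_1\alpha$, where $\alpha$ is the sample sparsity. Under the same assumptions, we prove that the best possible constant is $C_1/\log(2+\min\{T,1/|\ln L_f|\})$ up to universal factors, for every horizon $T$ and every Lipschitz constant $L_f$ of the dynamics. For $L_f=1$, the optimal order is thus $T^2/\log T$ instead of $T^2$. We attain it with an algorithm that is polynomial in $T$ and in the size of a net of the state space. On convex state spaces we find the optimal constant exactly. On polytopes we give a deterministic planning algorithm, polynomial in the dimension as well, that comes within any fixed factor greater than one of this constant.

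## 1 Introduction

Reinforcement Learning (RL) seeks good decisions for a system that is known only through observed transitions. When the state space is continuous, almost every state that a policy visits is missing from the data. A guarantee on the return must then hold for all the ways in which the system could behave between the observations.

Fonteneau et al. [9] formalized this requirement for deterministic Lipschitz environments. They score a sequence of actions by its worst return over the environments that agree with the sample, and their CGRL algorithm maximizes a lower bound on this score. Their tightness theorem [9, Theorem 2] places the bound within $C\alpha$ of the true return, where $\alpha$ is the sample sparsity. The same $C$ determines how dense the sample must be for CGRL to be optimal [9, Theorem 3].

Their constant lets the errors of all stages add up. We show that in a Euclidean space this cannot go on over many stages, whatever the shape of the state space, and we determine how much is saved. When both Lipschitz constants equal one, the results are as follows.

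| State space | Constant for CGRL | Best possible constant |
|---|---|---|
| Compact, as in [9] | $\Theta(T^2)$ | $\Theta(T^2/\log T)$ |
| Convex body, dimension at least 2 | $\Theta(T^2)$ | exactly $2\sum_{t=1}^T\sqrt t$ |

The first line, extended to all Lipschitz constants, is our main result. In both lines, optimality is among all methods, regardless of their computational cost.

Section 2 reviews earlier work and Section 3 sets the notation. Sections 4 and 5 treat compact and convex state spaces. Section 6 gives the algorithms, and Section 7 shows on an example that CGRL does not share their guarantees. Sections 8 and 9 discuss the results and conclude. The longer proofs are in the appendices.

## 2 Related work

The CGRL bound and its analysis are due to [8, 9]. The closest later work is [7], which proves that computing the worst return is NP-hard and proposes trust-region and Lagrangian relaxations that dominate CGRL. To our knowledge, the rate established for these relaxations is the one inherited from CGRL. The same geometric sums govern the error bounds for Lipschitz models in [1]. Lipschitz bounds for off-policy evaluation are studied in [11, 20], and query complexity with a simulator, in the maximum norm, in [4].

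Several of our tools are classical. Applying a four-point inequality to a cube of points goes back to Enflo [6], and summing second differences over scales is in the spirit of Dorronsoro [5]. Our hard instance is made of screw lines [16] with dyadic frequencies, as in snowflake embeddings [2]. The square-root growth of centered rounding errors underlies Markov chain approximation in control [15]. Steering a system after an auxiliary one is the control with a guide of [14]; see [3] for Markov chain approximations used in this way. We also use Maurey's averaging argument [17] and the method of conditional expectations [18].

## 3 Problem Statement

The system $x_{t+1}=f(x_t,u_t)$ starts at $x_0=x$ and evolves in a compact set $\mathcal X\subset\mathbb R^d$ with Euclidean norm $|\cdot|$. The action space $\mathcal U$ is finite. The return of $u\in\mathcal U^T$ is $J^u=\sum_{t<T}\rho(x_t,u_t)$. We write $J^*=\max_uJ^u$, and $\epsilon(x)$ for the smallest positive value of $J^*-J^u$.

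For each action $a$, the unknown maps $f(\cdot,a):\mathcal X\to\mathcal X$ and $\rho(\cdot,a):\mathcal X\to\mathbb R$ are Lipschitz with known constants $L=L_f>0$ and $L_\rho>0$. We observe transitions $(x^l,u^l,r^l,y^l)_{l=1}^n$ with $r^l=\rho(x^l,u^l)$ and $y^l=f(x^l,u^l)$. Each set $I_a=\{l:u^l=a\}$ is nonempty. An environment $(f',\rho')$ on $\mathcal X$ is *compatible* if it satisfies the same Lipschitz bounds and reproduces the sample. The worst return and the sample sparsity are
$$W^u=\inf_{(f',\rho')\text{ compatible}}J^u_{(f',\rho')},\qquad \alpha^*=\max_a\ \sup_{z\in\mathcal X}\ \min_{l\in I_a}|z-x^l| .$$
Unless stated otherwise, $\alpha>0$ is any upper bound on $\alpha^*$. Put
$$S_t=\sum_{i=0}^tL^i,\qquad C_1=2L_\rho\sum_{t<T}S_t,\qquad C_2=2L_\rho\sum_{t<T}\Big(\sum_{i=0}^tL^{2i}\Big)^{1/2}.$$

With $y^{l_{-1}}=x$, the CGRL bound is
$$B^u=\max_{l_t\in I_{u_t}}\ \sum_{t<T}\big[r^{l_t}-L_\rho S_{T-t-1}|y^{l_{t-1}}-x^{l_t}|\big].$$
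Lemma 1 and Theorem 2 of [9], with the constant made explicit, read
$$J^u-C_1\alpha\le B^u\le W^u\le J^u. \tag{1}$$
To obtain $C_1$, take $x^{l_t}$ nearest to $x_t$. Each reward is then off by at most $L_\rho\alpha$, the first jump is at most $\alpha$, and the other jumps are at most $(1+L)\alpha$.

We look for the smallest constant that can replace $C_1$. Call an instance (state space, sample and initial state) *$H$-ambiguous* if it has two compatible environments such that

- the returns of some sequence in the two environments differ by at least $H$;
- no sequence is optimal in both, and $\epsilon(x)=H$ in both.

On such an instance, every valid lower bound on the returns is off by at least $H$ for some sequence in one of the environments. Every sequence also loses at least $H$ in one of them.

Below, $\log$ is the base-2 logarithm and $K$ is a universal constant whose value may change between occurrences. We use the following standard results.

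- A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant [12].
- Minimum and maximum commute for a continuous convex-concave function on a product of compact convex sets [19].
- Rational linear and convex quadratic programs can be solved exactly in polynomial time [10, 13]. An efficiently computable Lipschitz convex function can be minimized over a product of simplices in time polynomial in the input length and the number of accuracy bits [10].

## 4 Optimal tightness on compact state spaces

Define
$$m=\max\big\{1,\min\{T,\lfloor1/|\ln L|\rfloor\}\big\},\qquad C_*=\frac{C_1}{\log(1+m)},$$
with $m=T$ if $L=1$. Thus $m$ counts the stages over which the powers of $L$ stay comparable.

### 4.1 Drift between maps that agree on a sample

We allow random maps, because Section 6 needs them. Two random maps $g^0,g^1:Z\to Z'$ between subsets of $\mathbb R^d$, defined on a finite probability space, form a *$(\Lambda,b)$-pair* if there are deterministic maps $s,F:Z\to\mathbb R^d$ such that, for $g\in\{g^0,g^1\}$ and all $z,z'\in Z$:

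- (P1) $|s(z)-z|\le b$, and surely $|g(z)-F(z)|\le b$;
- (P2) $|F(z)-F(z')|\le\Lambda|s(z)-s(z')|$;
- (P3) $\mathbb E|g(z)-g(z')|^2\le\Lambda^2|z-z'|^2+b^2$;
- (P4) $\mathbb E|g(z)-F(z')|^2\le\Lambda^2|z-s(z')|^2+b^2$.

Two compatible dynamics under one action form an $(L,\max\{1,L\}\alpha)$-pair. Indeed, take for $s(z)$ a nearest state sampled with that action and for $F(z)$ its observed successor.

**Lemma 1 (Sublinear drift).** *Let $g^0_t,g^1_t:Z_t\to Z_{t+1}$, $0\le t<\ell$, be $(\Lambda,b)$-pairs, independent over $t$, with $\ell|\ln\Lambda|\le2$. For every $x\in Z_0$,*
$$\mathbb E\big|g^0_{\ell-1}\circ\dots\circ g^0_0(x)-g^1_{\ell-1}\circ\dots\circ g^1_0(x)\big|\le\frac{Kb\,\ell}{\log(1+\ell)} .$$

The proof is in Appendix A. It joins the two trajectories by a random curve of mixed trajectories. The ends can separate quickly only if the curve bends at every scale and the offsets to the sampled states are correlated with these bends. Orthogonality limits the bends and the correlations alike, and each limit saves a factor $\sqrt{\log\ell}$.

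### 4.2 Tightness and its optimality

**Theorem 1 (Tightness on compact state spaces).** *For every compact $\mathcal X$, in any dimension, and every $u\in\mathcal U^T$,*
$$J^u-W^u\le KC_*\alpha .$$
*Hence a maximizer of $W^u$ loses at most $KC_*\alpha$, and it is optimal when $KC_*\alpha<\epsilon(x)$.*

**Theorem 2 (Optimality of $C_*$).** *For all $T,L,L_\rho$ and $|\mathcal U|\ge2$, there is an $H$-ambiguous instance with $H\ge C_*\alpha^*/K>0$. Its state space is a finite subset of $\mathbb R^d$, with $d=2\lceil\log m\rceil+5$.*

The proofs are in Appendices B and C.

## 5 The exact constant on convex state spaces

Define $c_0=0$, $\sigma_t=(c_t^2+\alpha^2)^{1/2}$ and $c_{t+1}=L\sigma_t$. Then $C_2\alpha=2L_\rho\sum_{t<T}\sigma_t$.

**Theorem 3 (Exact constant).** *If $\mathcal X$ is convex, then $J^u-W^u\le C_2\alpha$ for all $u$. If moreover $\mathcal X$ has nonempty interior, $d\ge2$ and $|\mathcal U|\ge2$, then for every $\zeta>0$ there is an $H$-ambiguous instance on $\mathcal X$ with $H\ge C_2\alpha^*/(1+\zeta)$.*

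For the first claim, let $z,z'$ be the states of two compatible environments at stage $t$, and suppose $|z-z'|\le2c_t$. Some $x^l$ with $l\in I_{u_t}$ lies within $\alpha$ of their midpoint. The parallelogram identity gives
$$|z-x^l|+|z'-x^l|\le(|z-z'|^2+4\alpha^2)^{1/2}\le2\sigma_t .$$
The two rewards therefore differ by at most $2L_\rho\sigma_t$, and the next states by at most $2c_{t+1}$. Induction proves the claim. The second claim is proved in Appendix C.

## 6 Computing a sequence of actions with these guarantees

In this section the numerical inputs, including $\alpha$, are rational. The bounds returned are explicit expressions that can be evaluated to any precision.

### 6.1 Planning with a guide

Both algorithms build a finite Markov decision process with state set $Y\ni x$, rewards $R$ and kernel $P$. They solve it by the recursion
$$V_T=0,\qquad V_t(z)=\max_a\Big[R(z,a)+\sum_{z'}P(z'|z,a)V_{t+1}(z')\Big]. \tag{2}$$
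Let $\hat J^u$ be the expected return of the sequence $u$ in this process, so that $V_0(x)\ge\max_u\hat J^u$.

Recursion (2) yields a feedback policy, whereas we need a single sequence. We follow one path $z_t$ of the process, the guide, together with a *marker* $o_t$ that records where the chosen actions lead. Suppose we have a function $\delta(o,z)\ge0$, a marker $o_0$ with $\delta(o_0,x)=0$, and an update rule $(o,z,a)\mapsto o'$ such that
$$\sum_{z'}P(z'|z,a)\,\delta(o',z')^2\le\Lambda^2\delta(o,z)^2+b^2. \tag{3}$$
Put
$$\Phi_t(\delta)=L_\rho\sum_{j=0}^{T-1-t}\Big(\Lambda^{2j}\delta^2+b^2\sum_{i<j}\Lambda^{2i}\Big)^{1/2}.$$
Starting from $z_0=x$, repeat the following for $t=0,\dots,T-1$.

1. Let $\hat u_t$ attain the maximum in (2) at $z_t$.
2. Compute $o_{t+1}$ from $(o_t,z_t,\hat u_t)$.
3. Let $z_{t+1}$ maximize $V_{t+1}(z)-\Phi_{t+1}(\delta(o_{t+1},z))$ over $z\in Y$.

**Lemma 2.** *With $\delta_t=\delta(o_t,z_t)$,*
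$$\sum_{t<T}\big[R(z_t,\hat u_t)-L_\rho\delta_t\big]\ge V_0(x)-\Phi_0(0).$$

*Proof.* The function $\Phi_t$ is nondecreasing and concave in $\delta^2$. It satisfies $\Phi_t(\delta)=L_\rho\delta+\Phi_{t+1}(\sqrt{\Lambda^2\delta^2+b^2})$. The maximum in step 3 is at least the average under $P(\cdot|z_t,\hat u_t)$. By (3) and Jensen's inequality,
$$V_{t+1}(z_{t+1})-\Phi_{t+1}(\delta_{t+1})\ge V_t(z_t)-\Phi_t(\delta_t)-R(z_t,\hat u_t)+L_\rho\delta_t .$$
Sum over $t$ and use $V_T=\Phi_T=0$. ∎

### 6.2 Guarantees

**Theorem 4 (Algorithm on compact state spaces).** *Suppose we are given a finite set $Y\subset\mathcal X$ that contains $x$ and has a point within $\alpha/T$ of every state. A deterministic algorithm, polynomial in $T$, $|Y|$ and the input length, returns $\hat u$ and $\hat B$ with*
$$J^*-KC_*\alpha\le\hat B\le W^{\hat u}.$$
*For any given $u$, it also computes a lower bound on $W^u$ that is within $KC_*\alpha$ of $J^u$.*

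By a volume argument, $\mathcal X$ has such a net with at most $1+n(2T+1)^d$ points. No transitions are required at the points of $Y$.

**Theorem 5 (Algorithm on polytopes).** *Let $\mathcal X$ be a polytope given by linear inequalities, and let $k\ge1$ be a fixed integer. A deterministic algorithm, polynomial in $n^k$, $T$, $d$ and the input length, returns $\hat u$ and $\hat B$ with*
$$J^*-\Big(1+\frac1{2\sqrt k}\Big)C_2\alpha\le\hat B\le W^{\hat u}.$$
*For any given $u$, it also computes a lower bound on $W^u$ that is within $C_2\alpha$ of $J^u$.*

In both cases, $\hat u$ is optimal as soon as the stated loss is below $\epsilon(x)$. The processes and markers are specified in Appendix D.

## 7 Illustration

A sharper analysis of CGRL could not give these results. Take $\mathcal X=[-\alpha,\alpha]$, $x=0$ and $f\equiv0$. Action 1 has reward $0$ and is sampled at $\pm\alpha$. Action 2 has reward $-L_\rho\alpha T/2$ and is sampled at $0$. The sparsity is $\alpha$.

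The optimal sequence always plays action 1 and has return $0$. Its CGRL bound is $-C_1\alpha/2$, for every $L$. When $L=1$, CGRL charges $L_\rho\alpha(T-t)$ for action 1 at stage $t$. It therefore plays action 2 whenever $t<T/2$, and loses at least $L_\rho\alpha T^2/4$.

By comparison, for $L=1$ and $k=1$, the algorithm of Theorem 5 loses at most $3L_\rho\alpha T^{3/2}$ on every instance whose state space is a polytope.

## 8 Discussion

On general state spaces, the gain over (1) grows without bound exactly when $m$ does, that is, for long horizons and $L$ close to one. For $L$ bounded away from one, Theorem 2 shows that (1) already has the best order. The universal constant in Theorem 1 is large and we have not optimized it, so the theorem is a statement about the order of growth. The convex results have no hidden constants, and $C_2<C_1$ whenever $T\ge2$.

Unlike CGRL, our algorithms use a description of $\mathcal X$ and a bound on the sparsity. They do not compute $W^u$, so they are consistent with the hardness result of [7]. The CGRL bound can be better on a sample that is dense only along good trajectories. One can run both methods and keep the sequence with the larger guarantee.

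## 9 Conclusions

We have determined the optimal constant in the tightness and convergence theorems of [9], up to universal factors under the original assumptions and exactly on convex bodies of dimension at least two. The instance of Theorem 2 has dimension of order $\log m$. The optimal order for nonconvex state spaces of a fixed dimension remains open.

## A Proof of Lemma 1

Rescale stage $t$ by the factor $\Lambda^{-t}/(e^2b)$. The maps become $(1,1)$-pairs, and undoing the scaling multiplies the final distance by at most $e^4b$. We may thus assume $\Lambda=b=1$. Let $D$ be the expectation to be bounded.

**Step 1: a four-point inequality.** For any four vectors,
$$|v-w|^2+|v'-w'|^2=|v-w'|^2+|v'-w|^2-2\langle v-v',w-w'\rangle .$$
Apply this to $(v,v',w,w')=(g^0(z),F(z),g^1(z'),F(z'))$, and then to $(z,s(z),z',s(z'))$. By (P1) and (P4),
$$\begin{aligned}\mathbb E|g^0(z)-g^1(z')|^2+|F(z)-F(z')|^2&\le|z-s(z')|^2+|s(z)-z'|^2+4\\&\le|z-z'|^2+|s(z)-s(z')|^2+6 .\end{aligned}\tag{4}$$

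**Step 2: a random curve.** Let $\xi_0,\dots,\xi_{\ell-1}$ be uniform on $(0,1)$, independent of each other and of the maps. For $\theta\in\mathbb R/2\mathbb Z$, let $|\theta|\in[0,1]$ be its distance to $0$. Set $\gamma_0(\theta)=x$ and
$$\gamma_{t+1}(\theta)=\begin{cases}g^1_t(\gamma_t(\theta))&\text{if }\xi_t<|\theta|,\\ g^0_t(\gamma_t(\theta))&\text{otherwise.}\end{cases}$$
Then $D=\mathbb E|\gamma_\ell(1)-\gamma_\ell(0)|$. Put $A_t=s_t\circ\gamma_t$, $B_0=x$, $B_{t+1}=F_t\circ\gamma_t$ and $p_t=A_t-B_t$. By (P1), $A_t$ and $B_t$ are within $1$ of $\gamma_t$, so $|p_t|\le2$.

For $0<h\le1$, write $\Delta_hv(\theta)=v(\theta+h)-v(\theta)$. Fix $\theta$ and condition on the stages before $t$. The parameters $\theta$ and $\theta+h$ use different maps at stage $t$ with probability at most $h$. Use (4) in that case and (P3) otherwise. Since $|\Delta_hA_t|\ge|\Delta_hB_{t+1}|$ by (P2), we get
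$$\mathbb E|\Delta_h\gamma_{t+1}|^2-\mathbb E|\Delta_h\gamma_t|^2\le h\,\mathbb E\big[|\Delta_hA_t|^2-|\Delta_hB_{t+1}|^2\big]+6 .$$
Expanding around $\Delta_h\gamma_t$ also gives
$$|\Delta_hA_t|^2-|\Delta_hB_t|^2\le2\langle\Delta_h\gamma_t,\Delta_hp_t\rangle+4 .$$
Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and inner product of $L^2(\mathbb P\otimes d\theta/2;\mathbb R^d)$. Sum over $t<\tau$, shift the index of $B$ using $\Delta_hB_0=0$, and integrate over $\theta$. For every $\tau\le\ell$, this yields
$$\|\Delta_h\gamma_\tau\|^2\le2h\sum_{t<\tau}(\Delta_h^*\Delta_h\gamma_t,p_t)+10\ell . \tag{5}$$

**Step 3: summing over scales.** Put
$$v_j(t)=2^j\|\Delta_{2^{-j}}\gamma_t\|,\qquad \mathcal H_J=\sum_{j=0}^J2^j\Delta_{2^{-j}}^*\Delta_{2^{-j}} .$$
For a frequency $\omega\in\pi\mathbb Z$, let $r=|e^{\mathrm i\omega2^{-J}}-1|$. Then $|e^{\mathrm i\omega2^{-j}}-1|\le\min\{2,2^{J-j}r\}$ for $j\le J$. The Fourier multiplier of $\mathcal H_J$ at $\omega$ is therefore nonnegative and at most
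$$2^J\sum_{i\ge0}\min\{4\cdot2^{-i},\,2^ir^2\}\le8\cdot2^Jr .$$
For $r>0$, the last bound follows by splitting the sum at $2^i=2/r$. Parseval's identity gives $\|\mathcal H_J\gamma_t\|\le8v_J(t)$.

Take $h=2^{-j}$ in (5), multiply by $4^j$ and sum over $j\le J$. Since $\|p_t\|\le2$,
$$\sum_{j\le J}v_j(\tau)^2\le32\sum_{t<\ell}v_J(t)+14\,\ell\,4^J\qquad(\tau\le\ell).$$
Define $w_j^2=v_j(\ell)^2+\ell^{-1}\sum_{t<\ell}v_j(t)^2$ and $Q_J=\sum_{j\le J}w_j^2$. By Cauchy–Schwarz, $\sum_{t<\ell}v_J(t)\le\ell w_J$. Hence
$$Q_J\le64\,\ell\,w_J+28\,\ell\,4^J. \tag{6}$$

**Step 4: the ends of the curve.** Consider two fixed sequences of choices between $g^0_t$ and $g^1_t$. By (P3), a stage where they agree takes the root mean square distance $\delta$ between their trajectories to at most $\sqrt{\delta^2+1}$. By (P1), a stage where they differ adds at most $2$ more. If they differ at $k$ stages, induction bounds the final root mean square distance by $2k+\sqrt\ell$. In particular, $D\le3\ell$.

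For $\theta\in[0,1]$, the choices at $\theta$ and at $0$ differ at $\ell\theta$ stages on average. So do those at $\theta+1$ and at $1$. With $h=2^{-j}$, it follows that
$$D\le4\ell\theta+2\sqrt\ell+\sum_{i<2^j}\mathbb E|\Delta_h\gamma_\ell(\theta+ih)| .$$
Averaging over $\theta\in[0,h]$ and using Cauchy–Schwarz gives
$$D\le2\ell\,2^{-j}+2\sqrt\ell+\sqrt2\,w_j . \tag{7}$$

**Step 5: conclusion.** For $\ell<256$, the bound $D\le3\ell$ suffices. Otherwise let $N=\lfloor(\log\ell)/8\rfloor\ge1$, and suppose $D>363\,\ell/N$.

For $j\ge N$, the first two terms of (7) total at most $4\ell/N\le D/2$, so $w_j^2\ge D^2/8$. Thus
$$Q_{2N}\ge ND^2/8>(128\ell)^2/N. \tag{8}$$
For $2N<J\le3N$, we have $28\ell4^J\le28\ell^2/4^N\le Q_J/2$. Then (6) gives $Q_J\le128\,\ell\,w_J$, and so
$$\frac1{Q_{J-1}}-\frac1{Q_J}\ge\frac{w_J^2}{Q_J^2}\ge\frac1{(128\ell)^2}.$$
Summing over these $N$ values of $J$ contradicts (8). Therefore $D\le363\,\ell/N$. Since $\log(1+\ell)\le16N$, the lemma follows. ∎

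## B Proof of Theorem 1

If $m=1$, then $C_*=C_1$ and (1) applies. Assume $m\ge2$. Then $e^{-1}\le L^i\le e$ for $0\le i\le m$, and $L<2$.

Put $G_t=\sum_{i=0}^{\lfloor t/m\rfloor}L^{im}$. Comparing $L^{im}$ with the powers $L^j$, $(i-1)m<j\le im$, gives $G_t\le1+eS_t/m$. Also $S_t\ge\min\{t+1,m\}/e\ge m(t+1)/(eT)$ for $t<T$, so $T\le(2e/m)\sum_{t<T}S_t$. Hence
$$\sum_{t<T}G_t\le\frac{3e}m\sum_{t<T}S_t . \tag{9}$$
Splitting into blocks of length $m$ gives $(\sum_{i\le t}L^{2i})^{1/2}\le e\sqrt m\,G_t$. We record for later use that
$$2TL_\rho\le C_2\le3e^2C_1/\sqrt m\le KC_* . \tag{10}$$

**Lemma 3.** *Let $m\ge2$. Let $g_t^0,g_t^1:\mathcal X\to\mathcal X$ be $(\Lambda,b)$-pairs, independent over $t$, with $m|\ln\Lambda|\le2$. Suppose each $g^0_t$ is deterministic and $L$-Lipschitz. Then the two trajectories $z_t^0,z_t^1$ from $x$ satisfy*
$$L_\rho\sum_{t<T}\big(\mathbb E|z_t^0-z_t^1|+b\big)\le KC_*b .$$

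*Proof.* Fix $t$. For $0\le i\le\lfloor t/m\rfloor+1$, consider the trajectory that uses $g^1$ at the stages before $t-im$ and $g^0$ from then on. The first of these ends at $z_t^1$ and the last at $z_t^0$.

Trajectories $i$ and $i+1$ use different maps on one block of at most $m$ stages. They enter it at a common state, which is independent of the maps of the block. After the block, both apply the same $im$ maps, each $L$-Lipschitz. Since $\ell/\log(1+\ell)$ is increasing, Lemma 1 gives
$$\mathbb E|z_t^0-z_t^1|\le\frac{Kb\,m\,G_t}{\log(1+m)} .$$
The term $b$ obeys the same bound. Sum over $t$ using (9). ∎

Apply Lemma 3 to $f(\cdot,u_t)$ and any compatible $f'(\cdot,u_t)$, with $\Lambda=L$ and $b=2\alpha$. Comparison with a nearest sample gives $|\rho(z,a)-\rho'(z',a)|\le L_\rho(|z-z'|+2\alpha)$. Thus $J^u-W^u\le KC_*\alpha$. If $\dot u$ maximizes $W^u$ and $u^*$ is optimal, then $J^{\dot u}\ge W^{\dot u}\ge W^{u^*}\ge J^*-KC_*\alpha$. ∎

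## C Proofs of the lower bounds

The following lemma assembles separate stages into one time-invariant system.

**Lemma 4 (Stacking).** *Let $Z_0,\dots,Z_N$ lie in the ball of radius $M$ about $0$. Let $w$ be a unit vector, $\beta=\min\{1,L\}/4$ and $q_j=q+R\beta^jw$, where $R\beta^N\ge8M(1+1/L)$. Call $q_j+Z_j$ piece $j$. Suppose a map is $L$-Lipschitz on each piece, sends each piece $j<N$ into a piece of larger index, and sends piece $N$ into itself. Then it is $L$-Lipschitz on the union. A real function bounded in absolute value by $L_\rho M$ and $L_\rho$-Lipschitz on each piece is $L_\rho$-Lipschitz on the union.*

*Proof.* Points of pieces $j<j'$ are at least $\frac34R\beta^j-2M\ge\frac12R\beta^j\ge2M$ apart. Their images lie in pieces of index at least $j+1$, so they are at most $R\beta^{j+1}+2M\le\frac L2R\beta^j$ apart. ∎

### C.1 Proof of Theorem 2

**Two helices.** Let $N=\lceil\log m\rceil+2$ and $\varepsilon=1/(2\pi N)$. For $1\le j\le N$, let $\omega_j=2\pi2^{-j}$ and $R_j=\varepsilon/(\omega_j\sqrt N)$. For $k\in\mathbb Z$, define points of $\mathbb R\times\mathbb C^N$ by
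$$\gamma(k)=\big(\varepsilon k,(R_je^{\mathrm i\omega_jk})_j\big),\qquad\tilde\gamma(k)=\big(\varepsilon k,((R_j+N^{-1/2})e^{\mathrm i\omega_jk})_j\big).$$
Then $|\gamma(k)-\tilde\gamma(k)|=1$. Let $Y_i=\{\gamma(k),\tilde\gamma(k):|k|\le i\}$, and set
$$\varphi^\pm(\gamma(k))=\gamma(k\pm1),\qquad\varphi^\pm(\tilde\gamma(k))=\gamma(k).$$

We claim that $\varphi^\pm:Y_i\to Y_{i+1}$ is 1-Lipschitz for $i<m$. It preserves distances along $\gamma$ and does not increase them along $\tilde\gamma$. For a mixed pair, put $\nu=k-k'$ and $\psi(\nu)=|\gamma(\nu)-\gamma(0)|^2$. Then
$$|\gamma(k)-\tilde\gamma(k')|^2=\psi(\nu)+1+N^{-1/2}\sum_jR_j|e^{\mathrm i\omega_j\nu}-1|^2. \tag{11}$$
Consecutive points of $\gamma$ are at most $\sqrt2\varepsilon$ apart. The squared distance between the images is therefore
$$\psi(\nu\pm1)\le\psi(\nu)+4\varepsilon^2|\nu|+2\varepsilon^2 .$$
We have $2\varepsilon^2\le1$, which settles $\nu=0$. Otherwise $1\le|\nu|\le2^{N-1}$, so some $j$ satisfies $\pi/2<\omega_j|\nu|\le\pi$. Its contribution to (11) is at least $2\varepsilon|\nu|/(\pi N)=4\varepsilon^2|\nu|$. This proves the claim.

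**The instance.** For $t<T$, set
$$(i_t,\kappa_t)=\begin{cases}(\min\{t,m\},\,L^t)&\text{if }L\ge1,\\ (t\bmod m,\,L^{t\bmod m})&\text{if }L<1.\end{cases}$$
Let $\varphi_t^\pm$ be $\varphi^\pm$ if $i_t<m$, and the identity otherwise. Stack the sets $Z_t=\kappa_tY_{i_t}$ and $Z_T=\{0\}$ as in Lemma 4, with $M$ large enough. Let $\mathcal X$ be the union of the pieces.

In environment $\pm$, the point $\kappa_ty$ of piece $t<T$ earns $L_\rho\kappa_t$ times the first coordinate of $\varphi_t^\pm(y)$. It moves to the point $\kappa_{t+1}\varphi_t^\pm(y)$ of piece $t+1$. There are three exceptions.

- If $t+1<T$ and $i_{t+1}=0$, the point moves to $\gamma(0)$ in piece $t+1$.
- Piece $T-1$ moves to piece $T$, which is absorbing with zero reward.
- On piece $0$, every action other than action 1 leads to piece $T$ with zero reward.

Both environments satisfy the Lipschitz bounds, by the claim and Lemma 4. For every action, sample all states except the points $\kappa_t\gamma(k)$ of the pieces with $i_t<m$. The two environments produce the same sample, and $0<\alpha^*\le e$.

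Start at $\gamma(0)$ in piece $0$. Sequences that begin with action 1 have return $\pm H$, where
$$H=L_\rho\varepsilon\sum_{t<T}\kappa_t\min\{i_t+1,m\}.$$
All other sequences have return $0$. The instance is thus $H$-ambiguous.

**The size of $H$.** Let $\lambda=\min\{L,1/L\}$. If $m<T$, then $1/|\ln L|<m+1$, so $\sum_{i\ge0}\lambda^i\le1+1/|\ln L|\le3m$. In all cases, therefore, $\sum_{i\le t}\lambda^i\le3\min\{t+1,m\}$ for $t<T$.

For $L\ge1$, the sum defining $H$ is then at least $\frac13\sum_tS_t$. For $L<1$, it is at least
$$\lfloor T/m\rfloor\frac{m^2}{2e}\ge\frac{Tm}{4e}\ge\frac1{12e}\sum_tS_t .$$
Since $N\le4\log(1+m)$ and $\alpha^*\le e$, we obtain $H\ge C_*\alpha^*/K$. ∎

### C.2 Proof of the second claim of Theorem 3

Here $\alpha$ is a small parameter, which defines $c_t$ and $\sigma_t$. Fix a unit vector $w$ and set
$$h_t(z)=\tfrac12\big(|z+c_tw|-|z-c_tw|\big),$$
$$h_t^+(z)=\max\{h_t(z),\sigma_t-|z-c_tw|\},\qquad h_t^-(z)=\min\{h_t(z),|z+c_tw|-\sigma_t\}.$$
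These functions are 1-Lipschitz and bounded in absolute value by $\sigma_t$. They satisfy $h_t^\pm(\pm c_tw)=\pm\sigma_t$. They coincide outside the open ellipsoid
$$E_t=\{z:|z+c_tw|+|z-c_tw|<2\sigma_t\},$$
whose semi-axes orthogonal to $w$ have length $\alpha$.

Choose a ball of center $q$ and radius $2R$ inside $\mathcal X$. For small $\alpha$, Lemma 4 applies to the closed balls of radius $M=\sigma_T$ about $q_0,\dots,q_{2T}$, and these lie in $\mathcal X$. We define a base environment for the actions $a\in\{1,2\}$. Any further action copies action 2.

For $j\le2T-2$, let $t=\lceil j/2\rceil$. Let $j^+=a$ if $j=0$, and $j^+=j+2$ otherwise. The state $q_j+z$ moves to $q_{j^+}+Lh_t(z)w$ and earns $L_\rho h_t(z)$. The last two balls move to $q_{2T}$ with zero reward. Extend both maps to $\mathcal X$ by [12], and compose the dynamics with the projection onto $\mathcal X$.

For a sign $s$, modify the base environment as follows. Replace $h_t$ by $h_t^s$ on the odd balls and for action 1 on ball $0$. Replace it by $h_t^{-s}$ in the remaining cases. The result satisfies the Lipschitz bounds on the closure of each ellipsoid $q_j+E_t$. It also satisfies them on the complement $\mathcal X'$ of these ellipsoids in $\mathcal X$, where nothing changed. A segment in $\mathcal X$ splits into finitely many subsegments, each inside one of these sets. The bounds therefore hold on $\mathcal X$.

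Sample every action on a finite $\zeta\alpha$-dense subset of $\mathcal X'$. Since $d\ge2$, each point of an ellipsoid is within $\alpha$ of its boundary. Hence $\alpha^*\le(1+\zeta)\alpha$.

Start at $x=q_0$. A sequence that begins with action 1 is at offset $sc_tw$ from the center of its ball at stage $t$, and earns $sL_\rho\sigma_t$ there. Its return is $sC_2\alpha/2$. Every other sequence has return $-sC_2\alpha/2$. The instance is $C_2\alpha$-ambiguous. ∎

## D Proofs of Theorems 4 and 5

We first treat the planning steps as exact. Section D.3 deals with precision.

### D.1 Proof of Theorem 4

If $m=1$, use CGRL. Otherwise put $\eta=\alpha/T$, $\Lambda=L\sqrt{1+1/T}$ and $b=9\alpha$. Then $m|\ln\Lambda|\le2$, and $\Lambda^i\le\sqrt e\,L^i$ for $i\le T$.

**The process.** Fix an action $a$. For $z\in Y$, let $l(z)\in I_a$ index a nearest sampled state, and set $R(z,a)=r^{l(z)}$. Find distributions $P(\cdot|z,a)$ on $\{z'\in Y:|z'-y^{l(z)}|\le3\alpha\}$ whose means $\bar g(z)$ satisfy
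$$|\bar g(z)-\bar g(z')|\le L|z-z'|+3\eta,\qquad|\bar g(z)-y^l|\le L|z-x^l|+3\eta$$
for all $z,z'\in Y$ and $l\in I_a$.

The point masses at the points of $Y$ nearest to $f(z,a)$ have the required support and satisfy these inequalities with $2\eta$ in place of $3\eta$. The largest violation is a convex function of $P$. Minimizing it to accuracy $\eta$ thus finds a solution in polynomial time.

**Its accuracy.** Draw $g(z)\sim P(\cdot|z,a)$ independently for $z\in Y$. For $z\in\mathcal X$, let $\bar z$ be a nearest point of $Y$. Set $g(z)=g(\bar z)$, $s(z)=x^{l(\bar z)}$ and $F(z)=y^{l(\bar z)}$. Each draw has variance at most $9\alpha^2$. Using $(v+w)^2\le(1+1/T)v^2+(1+T)w^2$ and $T\ge2$, we get
$$\mathbb E|g(z)-g(z')|^2\le(L|z-z'|+7\eta)^2+18\alpha^2\le\Lambda^2|z-z'|^2+b^2, \tag{12}$$
$$\mathbb E|g(z)-F(z')|^2\le(L|z-s(z')|+5\eta)^2+9\alpha^2\le\Lambda^2|z-s(z')|^2+b^2 .$$
Conditions (P1) and (P2) are immediate, as are all four conditions for a compatible $f'(\cdot,a)$. Hence $f'(\cdot,a)$ and $g$ form a $(\Lambda,b)$-pair.

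Moreover, $|\rho'(v,a)-R(z,a)|\le L_\rho(|v-z|+\alpha)$ for $v\in\mathcal X$ and $z\in Y$. Lemma 3 now gives a number $\Gamma=KC_*\alpha$ with
$$|\hat J^u-J^u_{(f',\rho')}|\le\Gamma$$
for all $u$ and all compatible environments. Thus $J^u-2\Gamma\le\hat J^u-\Gamma\le W^u$, which proves the last claim of the theorem.

**Planning.** Take as markers the distributions on $Y$, with $o_0$ the point mass at $x$ and
$$o'=\sum_vo(v)P(\cdot|v,a),\qquad\delta(o,z)^2=\sum_vo(v)|v-z|^2 .$$
Inequality (12) also holds for two independent draws from the same state, so (3) holds. The marker $o_t$ is the law of the process at stage $t$ under the fixed sequence $\hat u$. Since $R(v,a)\ge R(z,a)-L_\rho(|v-z|+2\alpha)$, Lemma 2 gives
$$\hat J^{\hat u}\ge V_0(x)-\Phi_0(0)-2TL_\rho\alpha .$$
Here $V_0(x)\ge J^*-\Gamma$ and $\Phi_0(0)\le\frac92\sqrt e\,C_2\alpha$. By (10), $\hat B=\hat J^{\hat u}-\Gamma$ has the required properties. ∎

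### D.2 Proof of Theorem 5

Fix an action $a$. For a probability vector $\lambda$ on $I_a$, write $y_\lambda=\sum_l\lambda_ly^l$ and $\mathrm{Var}_\lambda=\sum_l\lambda_l|y^l-y_\lambda|^2$.

**Lemma 5.** *Let $\mathcal X$ be convex and $z\in\mathcal X$.*

*(i) There is a probability vector $\mu$ on $I_a$ with $\sum_l\mu_l|v-x^l|^2\le|v-z|^2+\alpha^2$ for all $v\in\mathcal X$.*

*(ii) For any such $\mu$ and any $o\in\mathbb R^d$, there is a point $o'\in\mathcal X$ with $|o'-y_\mu|\le L|o-z|$ and*
$$|f'(v,a)-o'|^2\le L^2(|v-o|^2+\alpha^2)$$
*for all $v\in\mathcal X$ and all compatible $f'$.*

*If $\mathcal X$ is a polytope given by inequalities, $\mu$ and $o'$ can be computed in polynomial time.*

*Proof.* (i) The expression $\sum_l\mu_l|v-x^l|^2-|v-z|^2$ is affine in $v$ and in $\mu$. For each $v$, the point mass at a nearest sample makes it at most $\alpha^2$. Apply the minimax theorem.

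(ii) We adapt the variance argument used to prove Kirszbraun's theorem. Put
$$A(\lambda,v)=L^2\Big(\sum_l\lambda_l|v-x^l|^2-|v-o|^2-\alpha^2\Big)-\mathrm{Var}_\lambda,\qquad A'(\lambda)=|y_\lambda-y_\mu|^2-L^2|o-z|^2 .$$
For $\theta\in[0,1]$ and $v\in\mathcal X$, the function $\theta A+(1-\theta)A'$ is convex in $\lambda$. It is affine in $(\theta,\theta v)$, which ranges over a compact convex set.

Given $\theta$ and $v$, choose $l\in I_a$ with $|v-x^l|\le\alpha$. Let $\lambda$ be $(1-\theta)\mu$ plus a mass $\theta$ at $l$. Then
$$\mathrm{Var}_\lambda\ge\theta(1-\theta)|y^l-y_\mu|^2,\qquad|y_\lambda-y_\mu|^2=\theta^2|y^l-y_\mu|^2 .$$
The terms in $|y^l-y_\mu|^2$ cancel in $\theta A+(1-\theta)A'$. By (i), what remains is at most
$$L^2\big[\theta(1-\theta)|v-z|^2-\theta|v-o|^2-(1-\theta)|z-o|^2\big]=-L^2|\theta v+(1-\theta)z-o|^2\le0 .$$
By the minimax theorem, a single $\lambda$ satisfies $A'(\lambda)\le0$ and $A(\lambda,v)\le0$ for all $v$. Take $o'=y_\lambda$. The first required inequality is $A'(\lambda)\le0$. The second follows from $A(\lambda,v)\le0$ and
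$$|f'(v,a)-y_\lambda|^2=\sum_l\lambda_l|f'(v,a)-y^l|^2-\mathrm{Var}_\lambda\le L^2\sum_l\lambda_l|v-x^l|^2-\mathrm{Var}_\lambda .$$

On a polytope, linear programming duality replaces the quantifier over $v$ by polynomially many linear constraints and variables. So (i) is a linear program. In (ii), both $A$ and $A'$ equal $|y_\lambda|^2$ plus a function affine in $\lambda$. Minimizing $\max\{A',\max_vA\}$ is therefore a convex quadratic program. ∎

**The process.** Let $Y$ consist of $x$ and all averages of $k$ observed successors, with repetitions allowed. Then $Y\subset\mathcal X$ and $|Y|\le1+n^k$. For each $(z,a)$, fix $\mu$ as in Lemma 5(i). Let $R(z,a)=\sum_l\mu_lr^l$. Let the next state be the average of $k$ independent draws of $y^l$ under $\mu$. For every compatible environment and every $v\in\mathcal X$, Jensen's inequality gives
$$\begin{aligned}|\rho'(v,a)-R(z,a)|&\le L_\rho(|v-z|^2+\alpha^2)^{1/2},\\ \sum_{z'}P(z'|z,a)|f'(v,a)-z'|^2&\le L^2(|v-z|^2+\alpha^2).\end{aligned}\tag{13}$$
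Fix $u$. By induction, the mean square distance at stage $t$ between the process and any compatible trajectory is at most $c_t^2$. Hence $|\hat J^u-J^u_{(f',\rho')}|\le C_2\alpha/2$. The bound $\hat J^u-C_2\alpha/2$ proves the last claim of the theorem. We also obtain $V_0(x)\ge J^*-C_2\alpha/2$.

**Planning.** Take points as markers, with $o_0=x$, $\delta(o,z)=|o-z|$ and the update of Lemma 5(ii). Lemma 5(i) at $v=z$ gives $\mathrm{Var}_\mu\le\sum_l\mu_l|y^l-f(z,a)|^2\le L^2\alpha^2$. The left side of (3) equals $|o'-y_\mu|^2+\mathrm{Var}_\mu/k$. Thus (3) holds with $\Lambda=L$ and $b=L\alpha/\sqrt k$, and
$$\Phi_0(0)=\frac{L_\rho}{\sqrt k}\sum_{t<T}c_t\le\frac{C_2\alpha/2-L_\rho\alpha}{\sqrt k}.$$
By Lemma 5(ii), every compatible trajectory under $\hat u$ is within $c_t$ of $o_t$ at stage $t$. By (13), its reward there is at least $R(z_t,\hat u_t)-L_\rho(\delta_t+\sigma_t)$. Lemma 2 gives
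$$W^{\hat u}\ge\hat B+\frac{L_\rho\alpha}{\sqrt k},\qquad\text{where }\hat B=V_0(x)-\Big(1+\frac1{\sqrt k}\Big)\frac{C_2\alpha}2 . \tag{14}$$
Together with the lower bound on $V_0(x)$, this proves the theorem. ∎

### D.3 Finite precision

The values $V_t$ and $\hat J^u$, and the markers of Section D.1, are rational numbers whose length grows linearly with $T$. We carry out step 3 of Section 6.1 to additive accuracy $\zeta$. In Section D.2 we also round each marker to a fixed grid, moving it by at most $\zeta$.

Each $\Phi_t$ is Lipschitz with constant $L_\rho\sum_{i<T}\Lambda^i$. The bound of Lemma 2 therefore changes by at most $T\zeta(1+L_\rho\sum_{i<T}\Lambda^i)$. The radii $c_t$ around the markers grow by at most $\zeta S_{T-1}$, which costs at most $TL_\rho S_{T-1}\zeta$ in return.

A value of $\zeta$ with polynomially many bits keeps the total error below $L_\rho\alpha/\sqrt k$, where we take $k=1$ for Theorem 4. This error is absorbed by the margin in (14) for Theorem 5, and by the constant $K$, through (10), for Theorem 4.
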